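# A short proof of bidirectional asymptotics for the conditional causal excursion effect with count outcomes

Claude

*Autonomous unpublished manuscript*

**Summary.** Liu, Qian, Bell and Chakraborty (2024) state that their estimator of the conditional causal excursion effect is asymptotically normal when either the number of participants or the number of decision points grows. Their argument imports a uniform law of large numbers and a functional central limit theorem. We prove the theorem, as printed, from two algebraic identities and the scalar martingale central limit theorem. The printed conditions are imposed on a whole ball of nuisance functions, which is restrictive, so we also treat general nonparametric classes using one chaining inequality, proved in full. For such classes no further assumption is needed when the horizon is fixed. For a growing horizon we show that the listed conditions are insufficient, and we give sufficient ones.

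**Key words:** Causal excursion effect; Count outcome; Double robustness; Martingale; Micro-randomized trial.

## 1. INTRODUCTION

A mobile health study may follow many people briefly or a few people for a long time. In either design, the short-term impact of an intervention is commonly measured by a causal excursion effect (Boruvka et al., 2018; Qian et al., 2021). Inference should therefore be valid when either the sample size $n$ or the number of decision points $T$ is large. Such results are called bidirectional.

Yu et al. (2023) developed bidirectional asymptotics for G-estimation (Robins, 1994) with zero-inflated outcomes. Liu et al. (2024), hereafter LQBC, adapted that approach to excursion effects. Their Theorem 1, on the ECE-NonP estimator, is the result on which their other two theorems are patterned. Its proof establishes consistency by a uniform law of large numbers. It then removes the estimated nuisance functions by weak convergence of a function-indexed process and continuous mapping. Both uniform limit theorems are quoted from Yu et al. (2023). For marginal effects, Cheng et al. (2026) give fixed-horizon theory using Donsker conditions or cross-fitting, and Shi and Dempsey (2025) give bidirectional results under different assumptions.

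This article makes two contributions. First, we prove Theorem 1 of LQBC without either uniform limit theorem and without a separate consistency argument. Second, we extend the proof to general nonparametric classes and show by example where additional conditions are needed.

Several ingredients are familiar. The product form of the bias is the usual mechanism of double robustness (Robins, 1994; Chernozhukov et al., 2018). Obtaining a rate from a lower bound on a secant slope is standard for generalized linear models (Chen et al., 1999; Filippi et al., 2010). Centering at conditional means and controlling increments through conditional variances follow Nishiyama (2000, 2009). Our maximal inequality is the chaining argument of Dudley (1967) with the exponential bound of Hoeffding (1963) and Azuma (1967).

Section 2 illustrates the idea, and Section 3 recalls the estimator. Section 4 states the theorem, Section 5 gives counterexamples, and Section 6 concludes. The proofs are in Appendices A and B.

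## 2. MOTIVATING EXAMPLE: A CONSTANT EFFECT

Suppose that participants are always available and that a binary treatment $A$ multiplies the mean of a count $Y$ by $e^{\phi_0}$. Given a fitted treatment probability $\hat p$ and fitted means $\hat\mu_1,\hat\mu_0$, the ECE-NonP equation is linear in $e^{-\phi}$. Its solution is

$$
e^{\hat\phi}=\frac{\sum (A-\hat p)(AY-\hat p\hat\mu_1)}{\sum(\hat p-A)\{(1-A)Y-(1-\hat p)\hat\mu_0\}},\tag{1}
$$

with sums over participants and decision points. A ratio can be analyzed directly, with no preliminary proof of consistency. With moderators there is no closed form, but the estimation error still solves an exact linear system. We will show that its matrix is nonsingular because counts are nonnegative.

## 3. THE CONDITIONAL EXCURSION EFFECT: A REVIEW

### 3.1 Notations

There are $n$ independent and identically distributed participants. At time $t$ we observe a history $H_t$, then a treatment $A_t\in\{0,1\}$, then an outcome $Y_t\ge0$. The history contains the availability indicator $I_t$ and all earlier observations. We usually omit the indices $i,t$.

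Put $N=nT$. For a function $x$ of $(H,A,Y)$, write

$$
\mathbb P_Nx=\frac1N\sum_{i=1}^n\sum_{t=1}^Tx_{it},\qquad \mathbb Px=\frac1T\sum_{t=1}^T\mathbb E\,x_{1t}.
$$

Limits are taken as $N\to\infty$, with $T$ fixed or $T\to\infty$. The Euclidean norm is $|\cdot|$, and $\preceq$ is the positive semidefinite order. The positive constants $c,C$ do not depend on $N$ and may change between appearances.

### 3.2 Model and Estimator

Let $\mu_{a,0}=\mathbb E(Y\mid H,A=a,I=1)$ and $p_0=\Pr(A=1\mid H)$. Under consistency, positivity and sequential ignorability, the conditional excursion effect equals $\log(\mu_{1,0}/\mu_{0,0})$. For a known vector $f=f(H)\in\mathbb R^d$, the model is

$$
\mu_{1,0}=e^{f^\top\phi_0}\mu_{0,0}\quad\text{when } I=1,\qquad \phi_0\in\Theta.\tag{2}
$$

For a nuisance triple $\eta=(\mu_1,\mu_0,p)$ with true value $\eta_0$, the estimating function is

$$
m(\phi,\eta)=I\{Ye^{-Af^\top\phi}-p\mu_1e^{-f^\top\phi}-(1-p)\mu_0\}(A-p)f.
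$$

The ECE-NonP estimator is any $\hat\phi\in\Theta$ that solves $\mathbb P_Nm(\hat\phi,\hat\eta)=0$ with probability tending to one. The fit $\hat\eta$ may use the same data.

The argument $V_t$ of the nuisance functions may be $H_t$ itself, or any Euclidean summary of $H_t$ that determines $f$ and $\eta_0$. Let $P$ be the average of the laws of $V_1,\dots,V_T$, and let $\|\cdot\|$ be the $L_2(P)$ norm. When $T\to\infty$, the setwise limit of these averages may serve as $P$, with no change to the appendices.

Let $\mathcal G$ be a subset of the ball $\{\eta:\|\eta-\eta_0\|<\delta\}$ that contains $\eta_0$ and, with probability tending to one, $\hat\eta$. LQBC define $\mathcal G$ to be the whole ball. As usual, suprema over $\mathcal G$ are taken to be measurable.

## 4. BIDIRECTIONAL ASYMPTOTICS

### 4.1 Two Identities

Put $U=Ye^{-Af^\top\phi_0}$, and define two residuals and their conditional variances:

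$$
\xi=A-p_0,\qquad \varepsilon=U-\mu_{0,0},\qquad \tau^2=p_0(1-p_0),\qquad\sigma^2=\mathbb E(\varepsilon^2\mid H).
$$

When $I=1$, we have $\mathbb E(\xi\mid H)=0$ and, by (2), $\mathbb E(\varepsilon\mid H,A)=0$. Define also

$$
a_\eta=pe^{-f^\top\phi_0}(\mu_1-\mu_{1,0})+(1-p)(\mu_0-\mu_{0,0}),\qquad b_\eta=p-p_0 .
$$

The first identity describes the dependence on $\eta$. Substituting (2) gives

$$
m(\phi_0,\eta)=I(\varepsilon-a_\eta)(\xi-b_\eta)f.\tag{3}
$$

Its conditional mean given $H$ is $Ia_\eta b_\eta f$, and its centered part is $\psi_\eta=I(\varepsilon\xi-a_\eta\xi-b_\eta\varepsilon)f$. Since $\xi$ and $\varepsilon$ are conditionally uncorrelated,

$$
\mathbb E(|\psi_\eta-\psi_{\eta'}|^2\mid H)=I|f|^2\{\tau^2(a_\eta-a_{\eta'})^2+\sigma^2(b_\eta-b_{\eta'})^2\}.\tag{4}
$$

The second identity describes the dependence on $\phi$. Let $\kappa(x)=\int_0^1e^{-sx}ds$, so that $1-e^{-x}=x\kappa(x)$. Because $Ye^{-Af^\top\phi}=AYe^{-f^\top\phi}+(1-A)Y$,

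$$
m(\phi_0,\eta)-m(\phi,\eta)=w_\eta\,\kappa\{f^\top(\phi-\phi_0)\}\,ff^\top(\phi-\phi_0),\tag{5}
$$

where $w_\eta=I(A-p)(AY-p\mu_1)e^{-f^\top\phi_0}$. Put

$$
\bar w=\mathbb E(w_{\eta_0}\mid H)=I\tau^2\mu_{0,0}\ge0,\qquad J_N=\mathbb P_N(\bar wff^\top).
$$

By (5), the derivative $\dot m=\partial m/\partial\phi^\top$ satisfies $\mathbb P\dot m(\phi_0,\eta_0)=-\mathbb EJ_N$.

### 4.2 Assumptions and Main Result

The following conditions are implied by Assumption 4 of LQBC and the regularity conditions in their Appendix C. As in their proof, all bounds are uniform in $t$, $T$ and $\eta$. Write

$$
r_\mu=\|\hat\mu_1-\mu_{1,0}\|+\|\hat\mu_0-\mu_{0,0}\|,\qquad r_p=\|\hat p-p_0\|.
$$

**Assumption 1** (Rates). $r_\mu+r_p=o_P(1)$ and $r_\mu r_p=o_P(N^{-1/2})$.

**Assumption 2** (Boundedness). The set $\Theta$ is bounded. Almost surely, $Y$, $|f|$ and $|\eta|$ for all $\eta\in\mathcal G$ are at most a constant $C_0$.

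**Assumption 3** (Conditional covariance). For each $\eta\in\mathcal G$, the matrix $\Sigma_N(\eta)=\mathbb P_N\mathbb E(\psi_\eta\psi_\eta^\top\mid H)$ converges in probability to a constant positive definite matrix $\Sigma(\eta)$.

**Assumption 4** (Entropy). The class $\mathcal G$ has an envelope $F$ with $\|F\|\le C$, and

$$
\Lambda(r)=\int_0^r\sup_Q\sqrt{\log\{2\mathcal N(u\|F\|_Q,\mathcal G,\|\cdot\|_Q)\}}\,du<\infty\qquad(r>0).
$$

Here $\mathcal N$ is the covering number, $\|\cdot\|_Q$ is the $L_2(Q)$ norm, and $Q$ ranges over probability measures with $\|F\|_Q<\infty$. Without loss of generality, $F\ge1$ and the covering balls are centered in $\mathcal G$.

**Assumption 5** (Conditional increments). With probability tending to one, $\mathbb P_N\mathbb E(|\psi_\eta-\psi_{\eta'}|^2\mid H)\le C\|\eta-\eta'\|^2$ for all $\eta,\eta'\in\mathcal G$.

**Theorem 1** (Bidirectional asymptotics of ECE-NonP). *Let model (2) and Assumptions 1–5 hold in one of the following settings.*

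*(a) The class $\mathcal G$ is the whole ball, as in LQBC, and $n$ or $T$ or both tend to infinity.*

*(b) The class $\mathcal G$ is arbitrary, $T$ is fixed, and $n\to\infty$.*

*(c) The class $\mathcal G$ is closed under replacing coordinates by their true values, $\min(|f|,\tau,\sigma)\ge c$ when $I=1$, and $n$ or $T$ or both tend to infinity.*

*Then, with $\Sigma=\Sigma(\eta_0)$,*

$$
J_N\sqrt{nT}\,(\hat\phi-\phi_0)\xrightarrow{d}\operatorname{MVN}(0,\Sigma).\tag{6}
$$

*Moreover, $J_N-\mathbb EJ_N=o_P(1)$ in settings (a) and (b), and in setting (c) if $n\to\infty$. Whenever this holds,*

$$
\sqrt{nT}\,(\hat\phi-\phi_0)\xrightarrow{d}\operatorname{MVN}(0,B\Sigma B^\top),\qquad B=\{\mathbb P\dot m(\phi_0,\eta_0)\}^{-1}.\tag{7}
$$

*As in LQBC, the time average defining $B$ is read as its limit when $T\to\infty$.*

**Remark 1.** Since $\psi_{\eta_0}=m(\phi_0,\eta_0)$, the matrix $\Sigma$ is that of LQBC, and (7) in setting (a) is their Theorem 1. We do not use their identifiability condition or their additional rate $r_p^2=o_P(N^{-1/2})$. The invertibility needed to define $B$ is proved rather than assumed. In setting (a), Assumptions 4 and 5 are not used either.

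**Remark 2.** Boundedness on the whole ball forces $V_t$ to have finitely many values (Appendix B). A nonparametric fit with continuous covariates therefore corresponds to a proper subset $\mathcal G$, which is why we include (b) and (c). For an arbitrary subset and $T\to\infty$, conclusion (7) is false under the listed conditions alone (Section 5).

**Remark 3.** The closure property in (c) holds for the intersection of the ball with any product of three models containing the true functions. The lower bounds hold if $f$ includes an intercept and both $p_0$ and $q=\Pr(Y=0\mid H,A=0)$ stay away from $0$ and $1$. Indeed, $\sigma^2\ge(1-p_0)q(1-q)$ for a count outcome.

## 5. COUNTEREXAMPLES

In all three examples, $I=f=1$, $\Theta=[-1,1]$, and the true parameter is zero. The estimator is given by (1). Random variables introduced separately are independent, and the $e_t$ are fair signs.

**Example 1** (A random slope). Take $n=1$, $A_t\sim\operatorname{Bernoulli}(1/2)$ and $Y_t=Z+e_t$, where the baseline covariate $Z$ is uniform on $\{1,2\}$. Let $\mathcal G=\{\eta_0\}$. Assumptions 1–5 and the conditions in (c) hold, with $\Sigma=1/4$, but $J_N=Z/4$. Conditioning on $Z$ in (1) gives

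$$
\sqrt T\hat\phi\xrightarrow{d}2W/Z,
$$

where $W$ is standard normal and independent of $Z$. This limit is not normal. Thus the condition on $J_N$ cannot be deleted from (7).

**Example 2** (A fit that memorizes the trajectory). Take $n=1$ and $V_t=H_t$, with covariates $Z_t$ that are fair bits. At odd times, let $p_0=1/2$ and $Y_t=1+e_t$. At even times, let $p_0=2^{-t}$ and $Y_t=1$. For a binary sequence $z$ that is eventually zero, define

$$
u_z(H_t)=\mathbf 1\{t\text{ is even and }(Z_1,\dots,Z_t)=(z_1,\dots,z_t)\}.
$$

Let $\delta=1$, and let $\mathcal G$ consist of the triples $\eta_0+\frac12(u,u',u'')$ in which each of $u,u',u''$ is zero or some $u_z$. Let $\hat\eta=\eta_0+\frac12(u_z,u_z,u_z)$, where $z$ is the observed covariate sequence padded with zeros.

All five assumptions hold:

1. We have $\|u_z\|^2\le T^{-1}\sum_t2^{-t}\le T^{-1}$, which gives the rates.
2. Boundedness is clear.
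3. The conditional variance of $\psi_\eta$ is $1/4$ at odd times and $O(2^{-t})$ at even times, so $\Sigma(\eta)=1/8$.
4. If two histories lie in one set $\{u_z=1\}$, one covariate string is a prefix of the other. Every such set that contains the longer then contains the shorter. These sets shatter no pair, so their covering numbers are polynomial uniformly in $Q$ (van der Vaart and Wellner, 1996, Theorem 2.6.4).
5. Expression (4) vanishes at odd times. At even times it is at most $C2^{-t}|\eta-\eta'|^2(H_t)\le C\,\mathbb E|\eta-\eta'|^2(H_t)$, because each covariate string has probability $2^{-t}$.

Also, $\mathcal G$ has the closure property in (c), and $J_N\to1/8$.

At odd times, the summands in the numerator and denominator of (1) both have mean $1/4$. At even times, $A_t=0$ eventually almost surely, so the summands tend to $3/8$ and $1/8$. Hence $\hat\phi\to\log(5/3)\ne0$. The lower bounds in (c) therefore cannot simply be dropped.

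Examples 1 and 2 also satisfy the conditions of LQBC that we omitted. In both, $\partial m/\partial\eta$ is bounded, $r_p^2=O(T^{-1})$, and $\mathbb Pm(\phi,\eta_0)=(e^{-\phi}-1)\mathbb EJ_N$ has a well-separated zero.

**Example 3** (Marginal effects). Theorems 2 and 3 of LQBC assert the same variance formula for two estimators of a marginal effect $\beta_0$. That formula can fail even for fixed $T$.

Let $A_t\sim\operatorname{Bernoulli}(1/2)$ and $Y_t=2+A_tZ+e_t$, where $Z$ is a fair baseline sign. In their notation, take $S_t=1$ and $\tilde p_t=1/2$, so that $\beta_0=0$. Let $\hat\eta=\eta_0$, and let $\mathcal G$ be a small ball of functions of $Z$.

Both estimators reduce to (1), and both estimating functions at the truth equal $(A_t-\frac12)e_t+Z/4$. Their formula gives $B^2\Sigma=4\cdot\frac5{16}=\frac54$. However, $Z$ is shared by all decision points of a participant. The ordinary central limit theorem gives the limiting variance $4(\frac14+\frac T{16})=1+\frac T4$, which differs from $5/4$ for every $T\ge2$.

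## 6. DISCUSSION

Identity (3) reduces the effect of nuisance estimation to one product and two linear terms. Identity (5) gives consistency and the rate together. For the theorem as printed, no empirical process theory is needed. For general classes, a single maximal inequality suffices.

The counterexamples concern the conditions listed by LQBC, and we make no claim about the theorem of Yu et al. (2023). We have not shown that each lower bound in setting (c) is separately necessary. For marginal effects, Example 3 shows that covariances across decision points must enter the variance, as they do in the fixed-horizon formula of Cheng et al. (2026).

## APPENDIX A. Proof of Theorem 1

List the observations participant by participant, in time order within each participant. Before observation $(i,t)$, condition on $H_{it}$ and the complete records of participants $1,\dots,i-1$. By independence, the conditional law of $(A_{it},Y_{it})$ is its law given $H_{it}$.

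Thus any uniformly bounded $x$ with $\mathbb E(x\mid H)=0$ yields martingale differences. Their orthogonality gives

$$
\mathbb E|\sqrt N\,\mathbb P_Nx|^2\le C.\tag{8}
$$

We use the martingale central limit theorem in the following form (Hall and Heyde, 1980, Corollary 3.1 and the remarks after it). If $N$ martingale differences are bounded by $CN^{-1/2}$, and the sum of their conditional variances converges in probability to a constant $s^2$, then their sum converges in distribution to a centered normal with variance $s^2$.

The nuisance fit enters only through the next lemma, which is proved in Appendix B.

**Lemma 1.** *In each setting of Theorem 1,*

$$
R_N:=\sqrt N\,\mathbb P_N\{I(a_{\hat\eta}b_{\hat\eta}-a_{\hat\eta}\xi-b_{\hat\eta}\varepsilon)f\}=o_P(1),\tag{9}
$$

$$
\mathbb P_N\{I(|\hat\mu_1-\mu_{1,0}|+|\hat p-p_0|)\}=o_P(1).\tag{10}
$$

*Proof of Theorem 1.*

**The score.** By (3), (9), Assumption 3 and the martingale central limit theorem applied to linear combinations,

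$$
\sqrt N\,\mathbb P_Nm(\phi_0,\hat\eta)=\sqrt N\,\mathbb P_N\psi_{\eta_0}+R_N\xrightarrow{d}\operatorname{MVN}(0,\Sigma).\tag{11}
$$

**The slope.** Put $K_\phi=\kappa\{f^\top(\phi-\phi_0)\}ff^\top$. By Assumption 2, $K_\phi$ is uniformly bounded and uniformly Lipschitz on $\Theta$, and $K_\phi\succeq c\,ff^\top$. The estimating equation and (5) give

$$
\mathbb P_Nm(\phi_0,\hat\eta)=\mathbb P_N(w_{\hat\eta}K_{\hat\phi})(\hat\phi-\phi_0).
$$

By (10), replacing $w_{\hat\eta}$ with $w_{\eta_0}$ changes the matrix by $o_P(1)$. By (8), $\mathbb P_N\{(w_{\eta_0}-\bar w)K_\phi\}=o_P(1)$ for each $\phi$. This holds uniformly in $\phi$, because the expression is $C$-Lipschitz and $\Theta$ has a finite net of every radius. Hence

$$
\mathbb P_Nm(\phi_0,\hat\eta)=\{\mathbb P_N(\bar wK_{\hat\phi})+o_P(1)\}(\hat\phi-\phi_0).\tag{12}
$$

Since $0\le U\le C$, we have $\mathbb E(\varepsilon^2\mid H,A)\le\mathbb E(U^2\mid H,A)\le C\mu_{0,0}$ when $I=1$. Therefore $\mathbb E(I\varepsilon^2\xi^2\mid H)\le C\bar w$, and

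$$
\mathbb P_N(\bar wK_{\hat\phi})\succeq cJ_N\succeq c'\Sigma_N(\eta_0)\xrightarrow{P}c'\Sigma\tag{13}
$$

for a constant $c'>0$.

**Asymptotic normality.** By (13), the matrix in (12) has a bounded inverse with probability tending to one. So (11) gives $\hat\phi-\phi_0=O_P(N^{-1/2})$. The Lipschitz property now gives $\mathbb P_N(\bar wK_{\hat\phi})=J_N+o_P(1)$, and (11) and (12) yield (6).

**The limiting variance.** The matrix $J_N$ is an average of $n$ independent bounded matrices. Hence $J_N-\mathbb EJ_N=o_P(1)$ if $n\to\infty$.

In setting (a), the triples $\eta_\pm=\eta_0\pm s\sqrt{\mu_{0,0}}\,(e^{f^\top\phi_0},1,0)$ belong to $\mathcal G$ for a small fixed $s>0$. They satisfy $\psi_{\eta_\pm}=\psi_{\eta_0}\mp sI\sqrt{\mu_{0,0}}\,\xi f$, so

$$
2s^2J_N=\Sigma_N(\eta_+)+\Sigma_N(\eta_-)-2\Sigma_N(\eta_0).
$$

By Assumption 3, $J_N$ converges in probability to a constant. By boundedness, $\mathbb EJ_N$ has the same limit.

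Finally, taking expectations in (13) shows that the limit of $\mathbb EJ_N=-\mathbb P\dot m(\phi_0,\eta_0)$ is positive definite. Thus (7) follows from (6) whenever $J_N-\mathbb EJ_N=o_P(1)$. ∎

## APPENDIX B. Proof of Lemma 1

We work on the event $\hat\eta\in\mathcal G$. By the definitions, $\|a_{\hat\eta}\|\le Cr_\mu$ and $\|b_{\hat\eta}\|=r_p$.

### B.1 The Whole Ball

If $P(S)<c:=(\delta/3C_0)^2$, then $\eta_0+3C_0(\mathbf 1_S,0,0)$ belongs to the ball and violates Assumption 2 on $S$. Such a set is therefore almost surely never visited, and $P(S)=0$. It follows that all the $V_{it}$ lie in a nonrandom set $\mathcal V$ of at most $1/c$ points, each of $P$-mass at least $c$.

Consequently $\max_{\mathcal V}|u|\le C\|u\|$ for every function $u$. This proves (10). Grouping the observations by the value of $V$ also gives

$$
|R_N|\le C\sqrt N r_\mu r_p+C(r_\mu+r_p)\sum_{v\in\mathcal V}\ \sum_{\zeta\in\{\xi,\varepsilon\}}\bigl|\sqrt N\,\mathbb P_N\{I\mathbf 1(V=v)\zeta f\}\bigr|.
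$$

The double sum is $O_P(1)$ by (8), so Assumption 1 gives (9). This completes the proof of the theorem as printed by LQBC. ∎

### B.2 A Chaining Inequality for General Classes

**Lemma 2.** *Fix a probability measure $Q$ with $\|F\|_Q<\infty$. For $\eta\in\mathcal G$, let $X(\eta)=\sum_{g=1}^Lx_g(\eta)$ be a sum of martingale differences for a common filtration, with $X(\eta_0)=0$. Suppose that $|x_g(\eta)-x_g(\eta')|\le c_g(\eta,\eta')$, where $c_g(\eta,\eta')$ is bounded and predictable. Suppose also that, on an event $\mathcal E$,*

$$
\sum_gc_g(\eta,\eta')^2\le M^2\|\eta-\eta'\|_Q^2\quad\text{for all }\eta,\eta'\in\mathcal G .
$$

*Then, for $r\geq0$,*

$$
\mathbb E\Bigl\{\mathbf 1_{\mathcal E}\sup_{\eta\in\mathcal G:\,\|\eta-\eta_0\|_Q\le r}|X(\eta)|\Bigr\}\le12M\|F\|_Q\Lambda(r).
$$

*Proof.* We may take $M=1$ and $r>0$. If $\mathbb Ex=0$ and $|x|\le c$, convexity gives $\mathbb Ee^{\lambda x}\le\cosh(\lambda c)\le e^{\lambda^2c^2/2}$. Applying this conditionally, term by term, gives

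$$
\mathbb E\exp\Bigl[\lambda\{X(\eta)-X(\eta')\}-\frac{\lambda^2}2\sum_gc_g(\eta,\eta')^2\Bigr]\le1.
$$

Hence $\mathbb E[\mathbf 1_{\mathcal E}e^{\lambda\{X(\eta)-X(\eta')\}}]\le\exp(\lambda^2\|\eta-\eta'\|_Q^2/2)$ for every real $\lambda$.

Let $W$ be the maximum of $|X(\eta)-X(\eta')|$ over $\ell$ fixed pairs, each at distance at most $s$. Jensen's inequality gives $\exp\{\lambda\mathbb E(\mathbf 1_{\mathcal E}W)\}\le1+2\ell e^{\lambda^2s^2/2}\le3\ell e^{\lambda^2s^2/2}$. Optimizing over $\lambda>0$ yields

$$
\mathbb E(\mathbf 1_{\mathcal E}W)\le s\sqrt{2\log(3\ell)}.\tag{14}
$$

For $k\ge1$, take a minimal net of $\mathcal G$ of radius $s_k=2^{-k}r$. Let $\ell_k$ be its size and $\pi_k\eta$ a net point nearest to $\eta$. Put $\pi_0\eta=\eta_0$. On $\mathcal E$, the Cauchy–Schwarz inequality gives $|X(\eta)-X(\pi_k\eta)|\le\sqrt L\,s_k\to0$, so

$$
X(\eta)=\sum_{k\ge1}\{X(\pi_k\eta)-X(\pi_{k-1}\eta)\}.
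$$

As $\eta$ ranges over $\|\eta-\eta_0\|_Q\le r$, the $k$th term involves at most $\ell_k^2$ pairs, each at distance at most $3s_k$. By (14), the required expectation is at most

$$
6\sum_{k\ge1}s_k\sqrt{\log(2\ell_k)}\le12\int_0^r\sqrt{\log\{2\mathcal N(u,\mathcal G,\|\cdot\|_Q)\}}\,du\le12\|F\|_Q\Lambda(r).
$$

The last step rescales $u$ and uses $\|F\|_Q\ge1$. ∎

For the two remaining settings, use Assumption 1 to choose nonrandom $r_N\to0$ such that $\hat\eta$ belongs to $\mathcal G_N=\{\eta\in\mathcal G:\|\eta-\eta_0\|\le r_N\}$ with probability tending to one.

### B.3 A Fixed Horizon

Let $h_\eta$ be real functions of an observation with $h_{\eta_0}=0$ and $|h_\eta-h_{\eta'}|\le C|\eta-\eta'|$ pointwise. Let $e_1,\dots,e_n$ be independent fair signs, independent of the data. The symmetrization inequality (van der Vaart and Wellner, 1996, Lemma 2.3.1), applied to participants, states that

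$$
\mathbb E\sup_{\mathcal G_N}\sqrt N|(\mathbb P_N-\mathbb P)h_\eta|\le2\,\mathbb E\sup_{\mathcal G_N}\Bigl|N^{-1/2}\sum_ie_i\sum_th_{\eta,it}\Bigr|.
$$

Condition on the data and apply Lemma 2. Take $Q$ to be the empirical law of the $V_{it}$, $\mathcal E$ the whole space, $M=C\sqrt T$, and the radius $\rho_N=\sup_{\mathcal G_N}\|\eta-\eta_0\|_Q\le2C_0$. Since $\mathbb E\|F\|_Q^2=\|F\|^2$ and $T$ is fixed, the Cauchy–Schwarz inequality gives

$$
\mathbb E\sup_{\mathcal G_N}\sqrt N|(\mathbb P_N-\mathbb P)h_\eta|\le C\{\mathbb E\Lambda(\rho_N)^2\}^{1/2}.\tag{15}
$$

First take $h_\eta=|\eta-\eta_0|^2$. The right side of (15) is bounded, so $\mathbb E\rho_N^2\le r_N^2+CN^{-1/2}\to0$. This proves (10). By bounded convergence, it also shows that the right side of (15) tends to zero.

Now take $h_\eta$ to be each coordinate of $m(\phi_0,\eta)-m(\phi_0,\eta_0)$. By (3), $|\mathbb Ph_\eta|\le C\|a_\eta\|\,\|b_\eta\|$. Hence $|R_N|\le C\sqrt Nr_\mu r_p+o_P(1)=o_P(1)$. ∎

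### B.4 An Arbitrary Horizon

By (4), Assumption 5 and the lower bounds in (c), there is an event $\mathcal E$ of probability tending to one on which

$$
\mathbb P_N\bigl[I\{(a_\eta-a_{\eta'})^2+(b_\eta-b_{\eta'})^2\}\bigr]\le C\|\eta-\eta'\|^2\quad\text{for all }\eta,\eta'\in\mathcal G.\tag{16}
$$

The triple $\tilde\eta=(\mu_{1,0},\mu_{0,0},\hat p)$ belongs to $\mathcal G$ and has $a_{\tilde\eta}=0$. Applying (16) to $(\hat\eta,\tilde\eta)$ and to $(\tilde\eta,\eta_0)$ gives

$$
\mathbb P_N(Ia_{\hat\eta}^2)\le Cr_\mu^2,\qquad\mathbb P_N(Ib_{\hat\eta}^2)\le Cr_p^2 .
$$

Applying it to $(\hat\mu_1,\mu_{0,0},p_0)$ and $\eta_0$, and using $p_0\ge\tau^2\ge c^2$, gives $\mathbb P_N\{I(\hat\mu_1-\mu_{1,0})^2\}\le Cr_\mu^2$. By the Cauchy–Schwarz inequality, (10) follows, and the product term in $R_N$ is at most $C\sqrt Nr_\mu r_p=o_P(1)$.

For the linear terms, let $X(\eta)$ be a coordinate of $\sqrt N\,\mathbb P_N\{I(a_\eta\xi+b_\eta\varepsilon)f\}$. The summands of $X(\eta)-X(\eta')$ have the predictable bounds

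$$
c_g(\eta,\eta')=CN^{-1/2}I\{(a_\eta-a_{\eta'})^2+(b_\eta-b_{\eta'})^2\}^{1/2}.
$$

By (16), Lemma 2 applies with $Q=P$ and gives $\mathbb E\{\mathbf 1_{\mathcal E}\sup_{\mathcal G_N}|X(\eta)|\}\le C\Lambda(r_N)\to0$. Hence $X(\hat\eta)=o_P(1)$, which proves (9). ∎
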